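\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,enumitem}
\usepackage[margin=3cm]{geometry}

\newcommand{\T}{\mathrm{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\tv}{\bm{\theta}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pure}{\mathcal{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
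\newtheorem{condition}{Condition}

\title{Exact Exponents of Noise Reduction in\\ Mixed-Membership Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Mixed-Membership Stochastic Block Model, relations between communities are usually estimated from the pure nodes. Noskov and Panov showed that averaging $n^\alpha$ pure nodes divides the error by $n^{\alpha/2}$, provided that the graph is dense and these nodes stand far apart from the mixed ones. We determine how much noise can be removed when they do not. If the degrees grow faster than $\log n$ and the gap between pure and mixed nodes is $\sqrt{2r\log n}$ standard deviations, the optimal gain is $n^{\gamma(\alpha,r)+o(1)}$. The exponent does not depend on the number of communities or on the sparsity. It is given by an obstacle problem in the complex plane, which we solve in closed form in a region containing all $\alpha\le0.35$. One polynomial-time estimator, an average with signed weights, attains it up to any fixed slack without knowing $\alpha$ or $r$. For degrees of smaller order than $\log n$, we prove that no polynomial gain is possible and find the exact exponent of the slower rate.
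\end{abstract}

\section{Introduction}

Networks whose nodes take part in several communities at once are commonly described by the Mixed-Membership Stochastic Block Model (MMSB) of~\cite{airoldi}. Each of $n$ nodes carries a probability vector $\tv_i\in[0,1]^K$, and these vectors form the rows of a matrix $\Th$. A symmetric matrix $\B=\rho\bar\B$ describes the relations between the $K$ communities, and $\rho\in(0,1]$ controls the sparsity. We observe the adjacency matrix $\A$ of an undirected graph with independent entries
\[
\A_{ij}\sim Bern(\Pm_{ij}),\quad i<j,\qquad \Pm=\Th\B\Th^\T .
\]
The degrees are of order $d=n\rho$. Our goal is to estimate $\B$ under the loss
\[
\Loss(\widehat\B,\B)=\min_{\bm\Pi}\Vert\widehat\B-\bm\Pi\B\bm\Pi^\T\Vert_{\mathrm F},
\]
where $\bm\Pi$ runs over permutation matrices. Node $i$ is \emph{pure} if $\tv_i$ is a vertex $\ev_k$ of the simplex, and we write $\Pure_k=\{i:\tv_i=\ev_k\}$.

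\paragraph{Related works}
Spectral methods~\cite{panov,mao,jinkeluo} embed the nodes into a noisy simplex and search for its vertices. With one pure node per community, they estimate $\B$ with error $\sqrt{\rho/n}$ up to logarithmic factors. For the degree-corrected model, optimal rates were obtained in~\cite{kewang} for the memberships and in~\cite{jiangfan} for $\B$.

The closest work is that of Noskov and Panov~\cite{noskov}, who asked how much is gained when each community has $n^\alpha$ pure nodes. They proved the lower bound $\sqrt{\rho/n^{1+\alpha}}$. Their algorithm SPOC++ selects the pure nodes, averages them, and attains this bound up to a factor $\sqrt{\log n}$. Two assumptions are central to that result. First, $\rho>n^{-c}$ for some $c<1/3$, which they expect can be relaxed. Second, for \emph{every} constant $C$, only $O(n^{\alpha/2})$ mixed nodes may lie within distance $C\sqrt{\log n/d}$ of a vertex. The pure nodes then form an almost isolated cluster. If instead the gap is a fixed multiple of $\sqrt{\log n/d}$, the noisy images of pure and mixed nodes can overlap. To our knowledge, the optimal rate in this case was unknown even for independent Gaussian observations.

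Several related Gaussian problems are well understood. Suppose that $n^\alpha$ of $n$ standard normal variables are shifted by $\sqrt{2r\log n}$. The boundary for detecting the shift was found in~\cite{ingster,donohojin}, and identifying all shifted variables requires $r\ge(1+\sqrt\alpha)^2$, see~\cite{genovese}. In those works the unshifted means are known, whereas our mixed nodes have arbitrary unknown positions. Carpentier et al.~\cite{carpentier} estimate the smallest of $n$ unknown means with no gap assumption, and obtain logarithmic rates.

We use several known ideas. Pairing unbiased estimators of polynomials with moment matching goes back to~\cite{lns}, and Chebyshev polynomials are used in this way in~\cite{wuyang,carpentier}. The duality between such upper and lower bounds, and its study by complex analysis, is developed in~\cite{polywu}. Our adaptation rule is the intersection of confidence intervals of~\cite{golnem}.

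\paragraph{Contributions}
Let the gap between pure and mixed nodes be $\sqrt{2r\log n}$ in the Fisher metric (Condition~\ref{c:gap} below). Consider all subharmonic functions $u$ on $\CC$ such that
\begin{equation}\label{eq:obstacle}
u(z)\le r|z|^2-\frac\alpha2,\qquad
u(z)\le r\dist(z,S)^2-\frac12,\qquad
u\le-1\ \text{ on }S,
\end{equation}
where $S=[1,\infty)$, and define
\[
\Gamma(\alpha,r)=\alpha+\sup_u u(0),\qquad \gamma(\alpha,r)=\max\{\Gamma(\alpha,r),0\}.
\]
Our main result (Theorems~\ref{t:upper} and~\ref{t:lower}) is that, whenever $d/\log n\to\infty$, the minimax error is
\[
\sqrt{\frac\rho n}\;n^{-\gamma(\alpha,r)+o(1)}
\]
for all fixed $K\ge2$, $\alpha\in(0,1]$ and $r>0$. The estimator adapts to $\alpha$ and $r$, and the nonzero eigenvalues of $\Pm$ may coincide.

Theorem~\ref{t:diagram} describes the resulting phase diagram. For example, with $n^{1/4}$ pure nodes,
\[
\gamma(\tfrac14,r)=\begin{cases}0,& r\le1/4,\\ \frac18-\frac{(3/4-r)^2}{8r},&1/4\le r\le3/4,\\ 1/8,&r\ge3/4.\end{cases}
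\]
Thus the full gain $n^{\alpha/2}$ is available from $r=3/4$, far below the Gaussian identification threshold $9/4$.

Finally, Theorem~\ref{t:sparse} treats degrees $1\ll d\ll\log n$. Suppose that a constant fraction of the nodes is pure and that the gap is a constant $\Delta<1/2$. Even then, the minimax error for $K\ge3$ is as large as
\[
\rho\left(\frac{1-\sqrt\Delta}{1+\sqrt\Delta}\right)^{(1+o(1))\log n/\log(d^{-1}\log n)} .
\]
So the density assumption of~\cite{noskov} can be relaxed to the logarithmic scale, but not below it.

Section~\ref{s:alg} constructs the estimator and Section~\ref{s:guar} gives the guarantees. Section~\ref{s:diagram} studies the exponent, and Section~\ref{s:disc} discusses the limitations. The remaining proofs are in the Appendix.

\section{Beyond selection of pure nodes}\label{s:alg}

We treat $K$, $\rho$ and the constant $\kappa$ of Conditions~\ref{c:B}--\ref{c:theta} below as known. Fix $\eps\in(0,1/10)$. In this section, constants depend only on $K$, $\kappa$ and $\eps$. Throughout the paper, $o(\cdot)$, $O_\PP(\cdot)$ and ``with high probability'' (tending to one) are uniform over the class of models considered. If a step of the algorithm is undefined, it returns zero.

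\subsection{Pilot estimates and embedding}

Assign each node independently to one of the sets $H,V_0,V_1,V_2$ with probability $\eps$ each, and to $V_3$ otherwise. Put $\eta_n=\sqrt{\log n/d}$.

\begin{lemma}\label{l:pilot}
Let Conditions~\ref{c:B}--\ref{c:theta} hold. From the edges incident to $V_0$, one can compute in polynomial time a symmetric matrix $\tilde\B$ and probability vectors $\tilde\tv_i$, $i\notin V_0$, such that the following holds with high probability, after relabeling the communities.
\begin{enumerate}[label=(\alph*)]
\item If $d/\log n\to\infty$, then $\Vert\tilde\B-\bar\B\Vert+\max_i\Vert\tilde\tv_i-\tv_i\Vert\le C_0\eta_n$.
\item If $d\to\infty$ and $\alpha=1$, then a variant of the procedure gives $\Vert\tilde\B-\bar\B\Vert^2+n^{-1}\sum_i\Vert\tilde\tv_i-\tv_i\Vert^2\le Cd^{-1/2}$.
\end{enumerate}
\end{lemma}

In all upper bounds we condition on the split and on the edges incident to $V_0$. With high probability, the matrices $\M_a=\Th_{V_a}^\T\tilde\Th_{V_a}/n$, $a=1,2$, equal $\eps\Th^\T\Th/n+o(1)$ and so are well conditioned. For $i\in H$, set
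\[
\Y_i=\frac1d\bigl(\A_{iV_1}\tilde\Th_{V_1},\ \A_{iV_2}\tilde\Th_{V_2}\bigr)\in\mathbb R^{2K},\qquad
\widehat\C=\frac1{nd}\tilde\Th_{V_1}^\T\A_{V_1V_2}\tilde\Th_{V_2}.
\]
The vectors $\Y_i$ are independent and have variances $O(1/d)$. Their means are exactly $\tv_i^\T\F$, where $\F=(\F^{(1)},\F^{(2)})$ and $\F^{(a)}=\bar\B\M_a$. Similarly, $\widehat\C=\C+O_\PP((nd)^{-1/2})$ with $\C=\M_1^\T\bar\B\M_2$.

Since $\bar\B=\F^{(2)}\C^{-1}(\F^{(1)})^\T$, any estimator $\widehat\F$ with error $E=\Vert\widehat\F-\F\Vert$ gives
\begin{equation}\label{eq:B}
\widehat\B=\rho\,\widehat\F^{(2)}\widehat\C^{-1}(\widehat\F^{(1)})^\T,\qquad
\Loss(\widehat\B,\B)=\rho\,O_\PP\bigl(E+E^2+(nd)^{-1/2}\bigr).
\end{equation}
It remains to estimate each row $\F_k$ of $\F$.

\subsection{Denoising via signed weights}

We use weighted averages $\sum_i\omega_i\Y_i/\sum_i\omega_i$. The weight $\omega_i$ is computed from the edges between $i$ and $V_3$, so the weights are independent of each other and of the $\Y_i$. Hence
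\begin{equation}\label{eq:decomp}
\sum_i\omega_i(\Y_i-\F_k)=\sum_{i\notin\Pure_k}\omega_i(\tv_i-\ev_k)^\T\F+O_\PP\bigl(\Vert\omega\Vert_2/\sqrt d\bigr).
\end{equation}
Selection uses weights $0$ and $1$, so each wrongly selected node adds to the bias. We allow negative weights, and only ask that the \emph{mean} weight of a mixed node be tiny. The next lemma produces weights whose mean is nearly a prescribed polynomial.

\begin{lemma}\label{l:unbiased}
Let $a_1,\dots,a_N$ be independent bounded random variables with means $\mu_j$. Put $z=\sum_j\mu_j$ and assume $\sum_j\EE a_j^2\le s$. For a real polynomial $f$, define
\[
T[f]=\Bigl(\prod_j\bigl(1+a_j\tfrac{\partial}{\partial x}\bigr)f\Bigr)(0),\qquad
\mathcal N_z(f)=\frac1{\pi s}\int_\CC|f(z+\zeta)|\,e^{-|\zeta|^2/(2s)}\,\mathrm d^2\zeta .
\]
Then $\EE\,T[f]^2\le\mathcal N_z(f)^2$ and $|\EE\,T[f]-f(z)|\le4s^{-1}\mathcal N_z(f)\sum_j\mu_j^2$.
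\end{lemma}

The statistic $T[f]$ is a linear combination of elementary symmetric polynomials in the $a_j$. It can be computed in $O(N\deg f)$ operations.

We apply the lemma to the score of a node in the least favorable direction. Fix $k$, and let $D_k$ be the set of differences $\tv-\ev_k$, where $\tv$ is a probability vector with $\theta_k=0$. Put
\[
\tilde p_j=\rho\,\ev_k^\T\tilde\B\tilde\tv_j,\qquad
\tilde\J=\sum_{j\in V_3}\frac{\rho^2\,\tilde\B\tilde\tv_j\tilde\tv_j^\T\tilde\B}{\tilde p_j(1-\tilde p_j)},\qquad
\tilde I=\min_{\vv\in D_k}\vv^\T\tilde\J\vv,
\]
and let $\tilde\vv$ be the minimizer. For $i\in H_k=\{i\in H:\Vert\tilde\tv_i-\ev_k\Vert\le C_0\eta_n\}$ and $j\in V_3$, set
\[
a_{ij}=\frac{\rho\,\tilde\vv^\T\tilde\B\tilde\tv_j}{\tilde p_j(1-\tilde p_j)}\cdot\frac{\A_{ij}-\tilde p_j}{\sqrt{2\tilde I\log n}},\qquad
z_i=\sum_j\EE a_{ij},\qquad s=\frac1{2(1-\eps)\log n}.
\]
We write $T_i[f]$ for the statistic built from $(a_{ij})_j$.

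\begin{lemma}\label{l:positions}
Let Conditions~\ref{c:B}--\ref{c:gap} hold and $d/\log n\to\infty$. There is a constant $R_0$ such that, with high probability, all $i\in H_k$ satisfy
\[
|z_i|\le R_0,\qquad\sum_j\EE a_{ij}^2\le s,\qquad\sum_j(\EE a_{ij})^2\le C/n .
\]
Moreover, $H\cap\Pure_k\subset H_k$, these nodes share a common value $z_i=z_*$, and all other nodes of $H_k$ have $z_i\ge z_*+\sqrt{(1-5\eps)r}$.
\end{lemma}

\subsection{Choice of polynomials}

For $2\le R\le\infty$, let $\U(\alpha,r,R)$ be the set of subharmonic functions satisfying~\eqref{eq:obstacle} with $S=[1,R]$. The case $R=\infty$ is the class that defines $\Gamma$.

\begin{lemma}\label{l:poly}
For all $\alpha,r,\eps$ and $R<\infty$, there are a real polynomial $p$ and a number $D>0$ such that $D^{-1}\log|p|\in\U(\alpha,r,R)$ and $p(0)>e^{D(\Gamma(\alpha,r)-\alpha-\eps)}$.
\end{lemma}

By Theorem~\ref{t:diagram} below, $\Gamma$ is continuous and does not depend on $r$ for $r\ge1$. It exceeds $\eps$ only if $\alpha>2\eps$ and $r>(\eps/2)^4$. We can therefore fix a finite grid in $(0,1]^2$ such that, whenever $\Gamma(\alpha,r)>\eps$, some grid point satisfies
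\begin{equation}\label{eq:grid}
\alpha'\le\alpha,\qquad r'\le r,\qquad\Gamma(\alpha',r')\ge\Gamma(\alpha,r)-\eps .
\end{equation}

Let $R=2R_0+1$. For each grid point $(\alpha,r)$, put $g=\sqrt{(1-5\eps)r}$ and take $p,D$ from Lemma~\ref{l:poly} for the class $\U(\alpha,(1-2\eps)g^2,1+R/g)$. Set
\[
f(z)=p(1+z/g)^{\lfloor D^{-1}\log n\rfloor}.
\]
We call this finite family of polynomials the \emph{dictionary}. The polynomials $p$ do not depend on $n$, so $\deg f=O(\log n)$. Theorem~\ref{t:diagram}(i) gives $\Gamma(\alpha,(1-2\eps)g^2)\ge\Gamma(\alpha,r)-7\eps$. Hence, for a small constant $\tau\le\eps/2$, each element of the dictionary satisfies
\begin{align}
|f(z)|&\le C/n, && z\in[0,R],\label{f1}\\
|f(z)|&\le Cn^{-1/2+(1-2\eps)\dist(z,[0,R])^2}, && z\in\CC,\label{f2}\\
|f(z)|&\le Cn^{-\alpha/2+(1-2\eps)|z+g|^2}, && z\in\CC,\label{f3}\\
f(z)&\ge n^{\Gamma(\alpha,r)-\alpha-8\eps}, && z\in[-g,-g+\tau].\label{f4}
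\end{align}

\subsection{Resulting algorithm}

We do not know where the mixed nodes begin, so we slide the polynomials towards them until the estimates disagree. For weights $\omega=(\omega_i)_{i\in H_k}$, let $Q(\omega)$ be the cube in $\mathbb R^{2K}$ with
\[
\text{center }\ \frac{\sum_i\omega_i\Y_i}{\sum_i\omega_i}\qquad\text{and half-width }\ \frac{\log n}{\sqrt d}\cdot\frac{1+\Vert\omega\Vert_2}{|\sum_i\omega_i|}.
\]
If $\sum_i\omega_i=0$, we let $Q(\omega)$ be the whole space.

\begin{algorithm}[ht]
\caption{Signed averaging}\label{alg}
\begin{enumerate}
\item Split the nodes. Compute the pilot estimates, the vectors $\Y_i$ and the matrix $\widehat\C$.
\item For each $k\in[K]$:
\begin{enumerate}
\item Start from the cube $Q(\omega)$, where $\omega$ is the indicator of the first node of $H_k$.
\item Go through $c\in\tau\mathbb Z\cap[-R_0-1,R_0+1]$ in increasing order. For each $f$ in the dictionary, put $\omega_i=T_i[f(\cdot-c)]$ and intersect the current box with $Q(\omega)$. Stop just before the box would become empty.
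\item Let $\widehat\F_k$ be the center of the final box.
\end{enumerate}
\item Return $\widehat\B$ given by~\eqref{eq:B}.
\end{enumerate}
\end{algorithm}

The algorithm needs one eigendecomposition and $O(n^2\log n)$ further operations.

\section{Provable guarantees}\label{s:guar}

\subsection{Sketch of the proof}

Rescale the score so that the pure nodes sit at $0$ and the mixed nodes in $S=[1,\infty)$. Let $f(z)$ be the mean weight of a node at $z$, and write $|f|=n^u$.

\textbf{Step 1. Three constraints.} Lemma~\ref{l:unbiased} bounds the variance of a weight by the growth of $f$ in the complex plane. The constraints~\eqref{eq:obstacle} keep three quantities bounded: the total variance from $n^\alpha$ pure nodes, the total variance from $n$ mixed nodes, and the total bias from the mixed nodes.

\textbf{Step 2. The best weights.} The pure nodes have total weight $n^{\alpha+u(0)}$, and this is the factor by which the noise is reduced. By Lemma~\ref{l:poly}, polynomials do almost as well as arbitrary subharmonic functions.

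\textbf{Step 3. Duality.} Since no polynomial does better, the Hahn--Banach theorem gives a rearrangement of the mixed nodes that hides a shift of the vertex from a single row of $\A$. A tensorization inequality then shows that the shift is hidden from the whole graph.

\subsection{Main result}

Fix $K\ge2$ and $\kappa\ge20K$.

\begin{condition}\label{c:B}
The entries of $\bar\B$ lie in $[1/\kappa,1-1/\kappa]$, and its singular values are at least $1/\kappa$.
\end{condition}

\begin{condition}\label{c:theta}
We have $\lambda_K(\Th^\T\Th)\ge n/\kappa$, and $|\Pure_k|\ge n^\alpha/\kappa$ for all $k$.
\end{condition}

Apart from the bounds on the entries, these conditions are also used in~\cite{noskov}. To measure the gap, put $p_{kj}=\ev_k^\T\B\tv_j$ and
\[
\Delta_k=\min_{i\notin\Pure_k}(1-\theta_{ik}),\qquad
\J_k=\sum_{j=1}^n\frac{\B\tv_j\tv_j^\T\B}{p_{kj}(1-p_{kj})},\qquad
I_k=\min_{\vv\in D_k}\vv^\T\J_k\vv .
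\]
Here $\J_k$ is the Fisher information about the membership of a node at $\ev_k$ when all other parameters are known. Conditions~\ref{c:B}--\ref{c:theta} imply that the eigenvalues of $\J_k$, and hence $I_k$, are of order $d$.

\begin{condition}\label{c:gap}
We have $\Delta_k^2I_k\ge2r\log n$ for all $k$.
\end{condition}

This asks for a gap of order $\sqrt{r\log n/d}$ and puts no other restriction on the mixed nodes. Let $\mathcal M(\alpha,r)$ be the class of pairs $(\Th,\B)$ satisfying Conditions~\ref{c:B}--\ref{c:gap}.

\begin{theorem}\label{t:upper}
Let $d/\log n\to\infty$ and $\eps\in(0,1/10)$. For all $\alpha\in(0,1]$ and $r>0$, the output of Algorithm~\ref{alg} satisfies
\[
\sup_{\mathcal M(\alpha,r)}\PP\Bigl(\Loss(\widehat\B,\B)>\sqrt{\rho/n}\;n^{-\gamma(\alpha,r)+11\eps}\Bigr)\to0 .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{t:upper}}

Fix $k$. We work on the events of Lemmas~\ref{l:pilot} and~\ref{l:positions}, and assume that $m=|H\cap\Pure_k|\ge\eps n^\alpha/(2\kappa)$, which also holds with high probability. Let $c_*=\min\{z_i:i\in H_k\setminus\Pure_k\}$, with $c_*=\infty$ if this set is empty.

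\emph{All cubes with $c\le c_*$ contain $\F_k$.} For such $c$ and $i\in H_k\setminus\Pure_k$, we have $z_i-c\in[0,R]$. By~\eqref{f2},
\[
\mathcal N_{z_i-c}(f)\le\frac{Cn^{-1/2}}{\pi s}\int_\CC n^{-\eps|\zeta|^2}\mathrm d^2\zeta\le C'n^{-1/2}.
\]
Lemma~\ref{l:unbiased} and~\eqref{f1} now give
\begin{equation}\label{eq:mixed}
\EE\omega_i^2\le C/n,\qquad|\EE\omega_i|\le C/n .
\end{equation}
The weights are independent and $\Vert\tv_i-\ev_k\Vert\le2C_0\eta_n$, so the first term on the right of~\eqref{eq:decomp} is $O_\PP(\eta_n)$. The whole right-hand side is thus $O_\PP(\sqrt{\log n/d}\,(1+\Vert\omega\Vert_2))$, and $\F_k\in Q(\omega)$ with high probability. The same conclusion for the initial cube follows directly from~\eqref{eq:decomp}.

The number of cubes is bounded. So, with high probability, the algorithm does not stop at any $c\le c_*$, and $\widehat\F_k$ lies in each of these cubes together with $\F_k$. In particular, the initial cube gives $\Vert\widehat\F_k-\F_k\Vert\le C\log n/\sqrt d$.

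\emph{One of these cubes is small.} Suppose $\gamma(\alpha,r)>10\eps$. Take a grid point $(\alpha',r')$ satisfying~\eqref{eq:grid}, with its $g$ and $f$, and put $\Gamma'=\Gamma(\alpha',r')>9\eps$. By Lemma~\ref{l:positions}, $c_*\ge z_*+g$. Hence there is a shift $c\le c_*$ in the algorithm with $z_*-c\in[-g,-g+\tau]$.

Since $\tau\le\eps/2$, we have $(1-2\eps)(|\zeta|+\tau)^2\le(1-3\eps/2)|\zeta|^2+\eps$. So~\eqref{f3} yields $\mathcal N_{z_*-c}(f)\le Cn^{-\alpha'/2+\eps}$. Put $\sigma=\sqrt m\,n^{-\alpha'/2+\eps}$, which tends to infinity. Lemma~\ref{l:unbiased} for the pure nodes and~\eqref{eq:mixed} for the others give
\[
\Vert\omega\Vert_2=O_\PP(\sigma),\qquad\sum_i\omega_i=mf(z_*-c)+O_\PP(\sigma).
\]
By~\eqref{f4}, the ratio $mf(z_*-c)/\sigma$ is at least a constant times $n^{\Gamma'-9\eps}$, which tends to infinity. This cube therefore has half-width $O_\PP(d^{-1/2}n^{-\Gamma'+9\eps}\log n)$.

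Using this cube if $\gamma>10\eps$ and the initial cube otherwise, we obtain $E=O_\PP(d^{-1/2}n^{-\gamma+10\eps}\log n)$. Also $E\le C\log n$ with high probability. Since $\gamma\le1/2$ and $\rho d^{-1/2}=\sqrt{\rho/n}$, the theorem follows from~\eqref{eq:B}.\qed

\subsection{Lower bound}

The exponent cannot be improved, even if $\alpha$ and $r$ are known.

\begin{theorem}\label{t:lower}
Let $d/\log n\to\infty$. For all $\alpha\in(0,1]$, $r>0$ and $\eps>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat\B}\ \sup_{\mathcal M(\alpha,r)}\PP\Bigl(\Loss(\widehat\B,\B)>\sqrt{\rho/n}\;n^{-\gamma(\alpha,r)-2\eps}\Bigr)\ge\frac12 .
\]
\end{theorem}

The proof is in Appendix~\ref{a:lower}.

\subsection{Graphs with sub-logarithmic degrees}

If $d=o(\log n)$, Condition~\ref{c:gap} cannot hold. We replace it by a constant gap. For $\Delta\in(0,1/2)$, let $\mathcal M'(\alpha,\Delta)$ be the class defined by Conditions~\ref{c:B}--\ref{c:theta} and $\min_k\Delta_k\ge\Delta$. Put
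\[
\ell_n=\frac{\log n}{\log(d^{-1}\log n)},\qquad
G=\operatorname{arccosh}\frac{b+\Delta}{b-\Delta},\qquad
b=\begin{cases}1-\Delta,&K=2,\\1,&K\ge3.\end{cases}
\]

\begin{theorem}\label{t:sparse}
Let $d\to\infty$ and $d=o(\log n)$.
\begin{enumerate}[label=(\roman*)]
\item For every $\eps>0$, some polynomial-time estimator satisfies $\Loss(\widehat\B,\B)\le\rho e^{-(G-\eps)\ell_n}$ with high probability on $\mathcal M'(1,\Delta)$, while
\[
\liminf_{n\to\infty}\ \inf_{\widehat\B}\ \sup_{\mathcal M'(1,\Delta)}\PP\bigl(\Loss(\widehat\B,\B)>\rho e^{-(G+\eps)\ell_n}\bigr)\ge\frac12 .
\]
\item If $0<\alpha<1$, this lower bound holds on $\mathcal M'(\alpha,\Delta)$ with the threshold $c\rho$, for a constant $c>0$. Thus $\bar\B$ cannot be estimated consistently.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:sparse}.

\section{Phase diagram}\label{s:diagram}

Write $\beta=1-\alpha$ and define
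\[
\Gamma_0(\alpha,r)=\begin{cases}\alpha-\frac12+r,&r\le\beta/3,\\[2pt] \frac\alpha2-\frac{(\beta-r)^2}{8r},&\beta/3\le r\le\beta,\\[2pt] \frac\alpha2,&r\ge\beta.\end{cases}
\]
Let $r_*(\alpha)$ be the smallest $r$ with $\Gamma(\alpha,r)=\alpha/2$. By Theorems~\ref{t:upper} and~\ref{t:lower}, this is the sharp threshold for the gain $n^{\alpha/2-o(1)}$.

\begin{theorem}\label{t:diagram}
The following holds for $\alpha\in(0,1]$ and $r>0$.
\begin{enumerate}[label=(\roman*)]
\item The function $\Gamma$ is continuous and concave, and $0\le\Gamma(\alpha,r)-\Gamma(\alpha,\lambda r)\le1-\lambda$ for $\lambda\in(0,1]$. Moreover, $\Gamma\le\Gamma_0$, and $\Gamma=\alpha/2$ for $r\ge1$.
\item If $\min\{r,(r+\beta)^2/(16r)\}\ge2/(4+\pi^2)$, then $\Gamma=\Gamma_0$. In particular, $\gamma=\max\{\Gamma_0,0\}$ for all $r$ when $\alpha\le0.35$.
\item The function $r_*$ is convex and at least $1-\alpha$. It equals $1-\alpha$ for $\alpha\le0.42$, whereas $0.11<r_*(1)\le2/\pi^2$.
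\item We have $\Gamma\le\alpha-1+2r^{1/4}$ for $r<1$, and $\Gamma\ge\alpha-1+r^{1/4}$ for all sufficiently small $r$.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{a:diagram}, shows that $\Gamma_0$ is the value of problem~\eqref{eq:obstacle} without the bias constraint. The zero set of $\Gamma_0$ is the detection boundary of~\cite{ingster,donohojin}. So, for $\alpha\le0.35$, noise reduction begins exactly at that boundary, and the bias from the unknown mixed nodes can be cancelled at no cost in the exponent. By (iii) and (iv), this fails when the pure nodes are numerous and the gap is small.

\section{Discussion}\label{s:disc}

We found the exact exponent of noise reduction in MMSB on both sides of the logarithmic degree scale. The window $d\asymp\log n$ remains open. We also have no closed form for $\Gamma$ on the whole parameter range, and the dictionary comes from an existence argument.

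Our rates are sharp only in the exponent. The analysis in~\cite{noskov} loses just a factor $\sqrt{\log n}$ in its regime, and it permits zero entries in $\B$ and a few nodes inside the gap. It would be interesting to know how these two features change the obstacle problem.

\appendix

\section{Proof of Theorem~\ref{t:diagram}}\label{a:diagram}

We write $z=x+iy$. The standard facts about subharmonic functions used below can be found in~\cite{ransford}.

\subsection{An explicit solution}

The next function is found by the hodograph method, as in the finger problem of~\cite{saffman}. Let $\Omega$ be the part of the strip $|y|<\pi/2$ to the right of the curve $\{t\tanh t+\frac{i\pi}2\tanh t:t\in\mathbb R\}$, with the slit $[1,\infty)$ removed.

\begin{lemma}\label{l:finger}
There is a continuous subharmonic function $v$ on $\CC$ with $-\pi^2/4\le v\le y^2$ and the following properties. It is harmonic in $\Omega$, equals $y^2$ outside $\overline\Omega$, is $C^1$ across the curve, and equals $-\pi^2/4$ on $[1,\infty)$. Moreover, $v(x)<-x^2$ on $(0,1)$, and $v(x)+\pi^2/4\sim2\pi\sqrt{(1-x)/3}$ as $x\uparrow1$.
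\end{lemma}

\begin{proof}
Consider $z=\xi\cot\xi$ on the half-strip $0<\re\xi<\pi/2$, $\im\xi<0$. It maps the sides $\xi=-it$, $\xi\in[0,\pi/2]$ and $\xi=\pi/2-it$ bijectively onto $[1,\infty)$, $[0,1]$ and the upper half of the curve. At infinity, $z=i\xi+o(1)$. By the argument principle and reflection, it maps the strip $0<\re\xi<\pi/2$ conformally onto $\Omega$. On $\overline\Omega$, define
\[
v=\frac\pi2\re\bigl(\xi+\cot\xi-\xi\cot^2\xi\bigr)-\frac{\pi^2}4,
\qquad\text{so that}\qquad v_x-iv_y=-\pi\cot\xi\ \text{ in }\Omega.
\]
On the slit, $\xi$ is imaginary and $v=-\pi^2/4$. On the curve, $\cot\xi=i\tanh t$, which gives $v=y^2$, $v_x=0$ and $v_y=2y$. So the extension by $y^2$ is $C^1$ across the curve and subharmonic off the slit.

In $\Omega$ we have $\re\cot\xi>0$, and $\im\cot\xi$ has the sign of $y$. Thus $v$ decreases in $x$, which gives $v\le y^2$. It also increases in $|y|$, which gives $v\ge-\pi^2/4$. The points of the slit are therefore global minima, and the sub-mean inequality holds there too.

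On $(0,1)$ we have $v'(x)=-\pi\cot\xi<-2\xi\cot\xi=-2x$. Finally, as $\xi\to0$, we have $1-x\sim\xi^2/3$ and $v+\pi^2/4\sim2\pi\xi/3$.
\end{proof}

For $l>0$, put $v_l(z)=l^2v(1+(z-1)/l)$. This function equals $y^2$ for $x\le1-l$ and equals $-l^2\pi^2/4$ on $[1,\infty)$.

\subsection{Proof of the theorem}

\emph{Part (i).} The constant $-1$ is admissible, and every admissible $u$ has $u(0)\le0$. The constraints~\eqref{eq:obstacle} are linear in $(u,\alpha,r)$, so $\Gamma$ is concave. It is clearly nondecreasing in $r$. Moreover,
\begin{equation}\label{eq:scale}
u\in\U(\alpha,r,\infty)\quad\Longrightarrow\quad\lambda u-(1-\lambda)\in\U(\alpha,\lambda r,\infty).
\end{equation}
This proves the stated inequality. Subtracting a constant from $u$ shows that $\Gamma$ is Lipschitz in $\alpha$, and continuity follows.

For admissible $u$, the subharmonic function $u+r\re z^2$ is at most
\[
\min\bigl\{2rx^2-\tfrac\alpha2,\ \ rx^2+r(1-x)_+^2-\tfrac12\bigr\}.
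\]
By the three lines theorem, its supremum over $y$ is convex in $x$. It is therefore bounded by the convex envelope $\varphi$ of this minimum. Put $x_1=(r-\beta)/(4r)$ and $x_2=x_1+1/2\le3/4$. Then $\varphi$ equals the first function for $x\le x_1$, the second for $x\ge x_2$, and their common tangent in between. Hence
\[
u\le u_0:=\varphi(x)-r\re z^2,\qquad\alpha+u_0(0)=\Gamma_0(\alpha,r).
\]
The function $u_0$ is subharmonic and satisfies the first two constraints. Finally, for $r\ge1$ the function $-\alpha/2-r\re z^2$ is admissible, so $\Gamma=\alpha/2$.

\emph{Part (ii).} Let $l=1-\max\{x_2,0\}=\min\{1,(r+\beta)/(4r)\}$. The Laplacian of $u_0$ is $4r$ for $1-l<x<1$ and $2r$ for $x>1$. Define
\[
u=u_0-r(y^2-v_l)-r\min\{(x-1+l)_+^2,\ l^2\}.
\]
The two subtracted terms are nonnegative and vanish for $x\le1-l$, in particular at $0$. Their distributional Laplacians are at most $2r\mathbf 1\{x>1-l\}$ and $2r\mathbf 1\{1-l<x<1\}$. So $u$ is subharmonic, $u\le u_0$ and $u(0)=u_0(0)$. On $[1,\infty)$ we have $u=-1/2-rl^2(1+\pi^2/4)$. This is at most $-1$ exactly when $rl^2\ge2/(4+\pi^2)$, which is our assumption.

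Note that $(r+\beta)^2/(16r)\ge\beta/4$ and $2/(4+\pi^2)<0.145$. So $\Gamma=\Gamma_0$ whenever $\alpha\le0.42$ and $r\ge0.145$. If $\alpha\le0.35$ and $r<0.145$, then $\Gamma\le\Gamma_0\le\alpha-1/2+r<0$.

\emph{Part (iv).} On the disc $|z-1|\le r^{-1/2}$ we have $u\le1/2$, and $u\le-1$ on its radius along $S$. The harmonic measure at $0$ of the circle in the slit disc is $\frac4\pi\arctan r^{1/4}$. Hence $u(0)\le-1+\frac6\pi r^{1/4}$.

Conversely, if $rl^2=2/\pi^2$, then $u=rv_l-1/2$ is admissible for every $\alpha$. By Lemma~\ref{l:finger}, as $r\to0$,
\[
u(0)+1\sim\frac4{\pi\sqrt3}\Bigl(\frac{\pi^2r}2\Bigr)^{1/4}>1.09\,r^{1/4}.
\]

\emph{Part (iii).} By (i) and (iv), $r_*$ is well defined. The set $\{\Gamma\ge\alpha/2\}$ is convex, so $r_*$ is convex. The bound $r_*\ge\beta$ follows from $\Gamma\le\Gamma_0$, and equality for $\alpha\le0.42$ follows from the proof of (ii). The admissible function from (iv) with $l=1$ shows that $r_*(1)\le2/\pi^2$.

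Now let $\alpha=1$, $r=0.11$ and $l=1+1/\sqrt8$. The formula for $\varphi$ gives $u_0\le ry^2-1/2+r/8$ for $x\ge1-l$. For admissible $u$, consider $u-(rv_l-1/2+r/8)$ on the domain $1+l(\Omega-1)$. It is subharmonic, bounded above, and nonpositive on the outer curve. It is also nonpositive on the slit, since $r(l^2\pi^2/4-1/8)<1/2$. The Phragm\'en--Lindel\"of principle and Lemma~\ref{l:finger} give
\[
u(0)\le rv_l(0)-\tfrac12+\tfrac r8<-r(l-1)^2-\tfrac12+\tfrac r8=-\tfrac12 .
\]
The first bound does not depend on $u$, so $\Gamma(1,0.11)<1/2$.\qed

\section{Proofs for Theorem~\ref{t:upper}}

\subsection{Proof of Lemma~\ref{l:pilot}}

In the subgraph on $V_0$, delete all edges at nodes of degree above $2d$, and call the resulting adjacency matrix $\A'$. The expected number of such nodes is at most $|V_0|e^{-d/3}$. By Lemma~\ref{l:llv}, $\Vert\A'-\Pm_{V_0V_0}\Vert\le C\sqrt d$ with high probability.

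We have $\Th_{V_0}^\T\Th_{V_0}=\eps\Th^\T\Th+O_\PP(\sqrt n)$. So the $K$ nonzero eigenvalues of $\Pm_{V_0V_0}$ have order $d$, and the corresponding eigenvector matrix $\mathbf U$ has rows of norm at most $C/\sqrt n$. Let $\widehat{\mathbf U}$ consist of the eigenvectors of $\A'$ for the $K$ eigenvalues largest in modulus. Obtain $\W$ by projecting each row of $\sqrt n\,\widehat{\mathbf U}$ onto the ball of radius $C$.

By the Davis--Kahan theorem, $\Vert\W-\sqrt n\,\mathbf U\mathbf O\Vert_{\mathrm F}\le C\sqrt{n/d}$ for some orthogonal $\mathbf O$. Hence $\M_0=\Th_{V_0}^\T\W/n$ is well conditioned, and
\[
\tilde\C:=\W^\T\A'\W/(nd)=\M_0^\T\bar\B\M_0+O(d^{-1/2}).
\]
For $i\notin V_0$, put $\mathbf y_i=\A_{iV_0}\W/d$. Given $\W$, its mean is $\tv_i^\T\mathbf G$, where $\mathbf G=\bar\B\M_0$.

In case (a), Bernstein's inequality gives $\max_i\Vert\mathbf y_i-\tv_i^\T\mathbf G\Vert\le\zeta:=C\eta_n$ with high probability. With high probability, each community also has a pure node outside $V_0$. Lemma~\ref{l:spa} then yields $\tilde{\mathbf G}=\mathbf G+O(\zeta)$.

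In case (b), put $\zeta=d^{-1/4}$. Since $\sum_i\Vert\mathbf y_i-\tv_i^\T\mathbf G\Vert^2=O_\PP(n/d)$, all but $o(n)$ points are within $\zeta$ of their means. Keep only the points that have at least $n/(4\kappa)$ points within distance $2\zeta$. Every kept point is within $3\zeta$ of the convex hull of the rows of $\mathbf G$, and each row has a kept point within $\zeta$. Lemma~\ref{l:spa} again yields $\tilde{\mathbf G}=\mathbf G+O(\zeta)$.

In both cases, set $\tilde\B=\tilde{\mathbf G}\tilde\C^{-1}\tilde{\mathbf G}^\T$, and let $\tilde\tv_i^\T$ be the projection of $\mathbf y_i\tilde{\mathbf G}^{-1}$ onto the simplex. The claimed bounds follow.\qed

\subsection{Proof of Lemma~\ref{l:unbiased}}

Write $t=\bar\zeta/s$. The reproducing formula of the Fock space~\cite{bargmann}, which can be checked on monomials, reads
\[
f(x)=\frac1{\pi s}\int_\CC f(z+\zeta)\,e^{t(x-z)}e^{-|\zeta|^2/s}\,\mathrm d^2\zeta .
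\]
So $T[f]$ is the same integral with $e^{t(x-z)}$ replaced by $X_t=e^{-tz}\prod_j(1+ta_j)$. We have
\[
\EE|X_t|^2=e^{-2z\re t}\prod_j\bigl(1+2\mu_j\re t+|t|^2\EE a_j^2\bigr)\le e^{s|t|^2}=e^{|\zeta|^2/s}.
\]
Minkowski's inequality gives the first claim.

For complex $w$, $|(1+w)e^{-w}-1|\le\int_0^{|w|}xe^x\,\mathrm dx\le e^{|w|^2}-1$. Put $q=\sum_j\mu_j^2$. Since $\EE X_t=\prod_j(1+t\mu_j)e^{-t\mu_j}$, we get $|\EE X_t-1|\le e^{q|t|^2}-1$. If $2q\le s$, this is at most $(2q/s)e^{s|t|^2/2}$ by convexity. If $2q>s$, we use $|\EE X_t-1|\le2e^{s|t|^2/2}$ instead. In both cases $|\EE X_t-1|\le(4q/s)e^{|\zeta|^2/(2s)}$, and integration gives the second claim.\qed

\subsection{Proof of Lemma~\ref{l:positions}}

By Lemma~\ref{l:pilot} and Chebyshev's inequality for the random split, $\tilde\J=(1-4\eps)\J_k+o(d)$. Hence $\tilde I=(1-4\eps+o(1))I_k$. Lemma~\ref{l:pilot} also gives $H\cap\Pure_k\subset H_k$.

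For $i\in H_k$ we have $|\Pm_{ij}-\tilde p_j|\le C\rho\eta_n$. Therefore $|\EE a_{ij}|\le C\rho\eta_n/\sqrt{d\log n}=C/n$, which gives the first and third bounds. Next, $\EE(\A_{ij}-\tilde p_j)^2=(1+o(1))\tilde p_j(1-\tilde p_j)$. So $\sum_j\EE a_{ij}^2=(1+o(1))/(2\log n)\le s$.

The number $z_i$ is an affine function of $\tv_i$, the same for all $i$. If $i\notin\Pure_k$, then $\tv_i-\ev_k=(1-\theta_{ik})\vv$ with $\vv\in D_k$. As $D_k$ is convex, the optimality of $\tilde\vv$ implies $\vv^\T\tilde\J\tilde\vv\ge\tilde I$. Thus
\[
z_i-z_*=(1-\theta_{ik})\frac{\vv^\T\tilde\J\tilde\vv+o(d)}{\sqrt{2\tilde I\log n}}\ge(1-o(1))\,\Delta_k\sqrt{\frac{\tilde I}{2\log n}}\ge\sqrt{(1-5\eps)r}
\]
for large $n$, by Condition~\ref{c:gap}.\qed

\subsection{Proof of Lemma~\ref{l:poly}}

Write
\[
\Phi_{r,R}(z)=\min\{r|z|^2-\alpha/2,\ r\dist(z,[1,R])^2-1/2\}.
\]
Take a nearly optimal function in $\U(\alpha,r,\infty)$, apply~\eqref{eq:scale} with $\lambda=1-\eps/4$, and subtract $\eps/2$. This gives a function $u$ with $u+\eps/2\in\U(\alpha,\lambda r,\infty)$ and $u(0)>\Gamma-\alpha-\eps$.

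Fix $\lambda r<r_1<r_2<r$, and let $u^\tau(z)$ be the supremum of $u$ over the disc of radius $\tau$ around $z$. For small $\tau$, we have $u^\tau\le\Phi_{r_1,R}-\eps/4$ on $\CC$. By upper semicontinuity and compactness, we also have $u^\tau\le-1-\eps/4$ on $[1,R]$.

Apply Lemma~\ref{l:ot} to $Du$, and then the sub-mean inequality to $|F|^2$. We obtain an entire function $F$ with
\[
F(0)=e^{Du(0)},\qquad|F(z)|\le C_\tau(1+|z|^2)e^{Du^\tau(z)},
\]
where $C_\tau$ does not depend on $D$. For large $D$, it follows that $|F|\le\frac12e^{D\Phi_{r_2,R}}$ on $\CC$ and $|F|\le\frac12e^{-D}$ on $[1,R]$.

Choose $a>1$ with $a^2r_2<r$. By Cauchy's estimate on the circle of radius $a|z|$, the Taylor polynomial $p$ of $F$ of degree $N$ satisfies
\[
|F(z)-p(z)|\le\frac{a^{-N}}{a-1}e^{Da^2r_2|z|^2}.
\]
Since $\Phi_{r,R}(z)\ge r(|z|-R)_+^2-1/2$, for large $N$ we get $|p|\le e^{D\Phi_{r,R}}$ on $\CC$ and $|p|\le e^{-D}$ on $[1,R]$. Also $p(0)=F(0)$. Replacing $p(z)$ by $(p(z)+\overline{p(\bar z)})/2$ makes it real and preserves these properties.\qed

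\section{Proof of Theorem~\ref{t:lower}}\label{a:lower}

\subsection{From one row to the whole graph}

Consider a graph with some fixed nodes and $N$ \emph{active} nodes whose positions $x_i$ are i.i.d.\ from $\pi$. Given the positions, the edges are independent, and the probability of an edge is a fixed symmetric function of the positions of its ends. Let $\PP_\pi^N$ be the law of the graph.

\begin{lemma}\label{l:tensor}
Let $M\ge1$. In the model with $N+M$ active nodes, fix the positions of all of them but one, and let $Q_\pi$ be the law of the row of the remaining node. Suppose that $\chi^2(Q_{\pi_1}\Vert Q_{\pi_0})\le\chi^2$ for every choice of the fixed positions in the support of $\pi_0+\pi_1$. Then
\[
\mathrm{TV}(\PP_{\pi_0}^N,\PP_{\pi_1}^N)\le\sqrt{2/M}\,(N+M)\,\chi .
\]
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$ and work under $\pi_t=(1-t)\pi_0+t\pi_1$. Let $\psi=\mathrm d(\pi_1-\pi_0)/\mathrm d\pi_t$. For the model with $L$ active nodes, let $\mathcal I_L$ be the Fisher information of the graph about $t$, and put
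\[
g_i=\EE[\psi(x_i)\mid\A,(x_j)_{j\ne i}],\qquad\iota_L=\EE g_1^2 .
\]
Both $\mathcal I_L$ and $\iota_L$ are nondecreasing in $L$. The score of the graph is $\EE[\sum_ig_i\mid\A]$, so $\mathcal I_L\le L\iota_L+L(L-1)\EE g_1g_2$.

Define $g_1'$ like $g_1$ after deleting node $2$, and $g_2'$ like $g_2$ after deleting node $1$. The variable $g_2'$ is a function of $\A$ and $(x_j)_{j\ne1}$, and it is independent of $x_1$. Hence $\EE g_1g_2'=\EE\psi(x_1)g_2'=0$. Likewise $\EE g_1'g_2=0$. Given $(x_j)_{j\ge3}$, the variables $g_1'$ and $g_2'$ are independent and centered, so $\EE g_1'g_2'=0$. Since $g_1'$ is a conditional expectation of $g_1$,
\[
\EE g_1g_2=\EE(g_1-g_1')(g_2-g_2')\le\EE(g_1-g_1')^2=\iota_L-\iota_{L-1}.
\]
Now average over $L=N+1,\dots,N+M$. The increments telescope, and we get $\mathcal I_N\le2(N+M)^2\iota_{N+M}/M$.

Finally, $\iota_{N+M}$ is the average over the other positions of $\sum_a(Q_{\pi_1}(a)-Q_{\pi_0}(a))^2/Q_{\pi_t}(a)$, so it is at most $\chi^2/(1-t)$. The bound $\mathrm{TV}\le\frac12\int_0^1\sqrt{\mathcal I_N}\,\mathrm dt$ completes the proof.
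\end{proof}

\subsection{Stability of the obstacle problem}

\begin{lemma}\label{l:stable}
For all $\alpha,r,\eps$ there are $r'>r$, $R<\infty$ and $\eta>0$ such that every $u\in\U(\alpha,r',R)$ satisfies $u(z)\le\Gamma(\alpha,r)-\alpha+\eps$ for $|z|\le\eta$.
\end{lemma}

\begin{proof}
Let $R$ be finite, and let $u_{r',R}$ be the upper semicontinuous regularization of the supremum of $\U(\alpha,r',R)$. It is subharmonic and at most $\Phi_{r',R}$. Let $G_R$ be the Green function of the complement of $[1,R]$ with pole at infinity. It is continuous and vanishes on $[1,R]$. By the maximum principle, all members of the class satisfy $u\le-1+CG_R$ on $\{G_R\le1\}$, with a common $C$. So $u_{r',R}\le-1$ on $[1,R]$, and $u_{r',R}$ is the largest member of the class.

As $r'\downarrow r$ and $R\uparrow\infty$, these functions decrease and stay at least $-1$. Their limit is subharmonic and belongs to $\U(\alpha,r,\infty)$. Hence $u_{r',R}(0)<\Gamma-\alpha+\eps$ for some $r'$ and $R$. Upper semicontinuity gives $\eta$.
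\end{proof}

\subsection{Constructing hypotheses}\label{a:hyp}

Let $\bar\B_0=\frac12\mathbf I+\frac14\mathbf 1\mathbf 1^\T$. Let $\bar\ev$ be the barycenter of $\ev_2,\dots,\ev_K$, and put $\xv(t)=(1-t)\ev_1+t\bar\ev$. Place $\lfloor n/K\rfloor$ nodes at each of $\ev_2,\dots,\ev_K$. The other $N\ge n/K$ nodes are active and sit at points $\xv(t_i)$. Nodes at $\xv$ and $\xv'$ are joined with probability $\rho\,\xv^\T\bar\B_0\xv'$.

If all $t_i\in[-h,1]$, this is an MMSB whose simplex has vertices $\xv(-h),\ev_2,\dots,\ev_K$. An active node has
\[
\theta_{i1}=\frac{1-t_i}{1+h},\qquad\theta_{ik}=\frac{t_i+h}{(1+h)(K-1)},\quad k\ge2 .
\]
The community matrix $\rho\bar\B_h$ satisfies Condition~\ref{c:B} for small $h\ge0$. Also $\operatorname{tr}\bar\B_h\ge\operatorname{tr}\bar\B_0+h$, so
\begin{equation}\label{eq:sep}
\Loss(\rho\bar\B_h,\rho\bar\B_0)\ge\rho h/\sqrt K .
\end{equation}
We will construct two laws for the $t_i$, one for the vertex $\xv(0)$ and one for the vertex $\xv(-h)$. Suppose that both give models in the class with high probability, and that the two laws of the graph are at total variation distance $o(1)$. By Le Cam's argument, every estimator then has loss at least $\rho h/(2\sqrt K)$ with probability at least $1/2-o(1)$ for some model in the class.

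Take $r',R,\eta$ from Lemma~\ref{l:stable}, and fix $r<r_1<r_2<r'$. Let $I$ be the value of $I_1$ when $h=0$ and all $t_i=0$. By symmetry and convexity, it is attained at $\vv=\bar\ev-\ev_1$. Put
\[
\Delta=\sqrt{2r_1\log n/I}=o(1),\qquad h_0=n^{-\gamma-2\eps},\qquad h=\Delta h_0,\qquad\Lambda=2\eta^{-1}n^{-\alpha-\eps},
\]
and write the positions as $t=\Delta z$.

For a real polynomial $f$, let $\Vert f\Vert_1=n\max_{[1,R]}|f|$ and $\Vert f\Vert_2=\sup_\CC|f|\,n^{-\Phi_{r',R}}$. If both are at most $1$, then $\log|f|/\log n\in\U(\alpha,r',R)$. Lemma~\ref{l:stable} and Cauchy's estimate therefore give, for large $n$,
\[
|f(-h_0)-f(0)|\le\Lambda(\Vert f\Vert_1+\Vert f\Vert_2).
\]
By the Hahn--Banach theorem, this functional is a sum of two functionals bounded by $\Lambda\Vert\cdot\Vert_1$ and $\Lambda\Vert\cdot\Vert_2$. The first is represented by a signed measure $\nu'$ on $[1,R]$ with total variation $\Vert\nu'\Vert\le n\Lambda$. Taking $f=1$ shows that $|\nu'([1,R])|\le\Lambda\sqrt n$. Also $|f(1)|\le n^{-1/2}\Vert f\Vert_2$. So $\nu=\nu'-\nu'([1,R])\delta_1$ has total mass zero and satisfies
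\begin{equation}\label{eq:dual}
\Vert\nu\Vert\le2n\Lambda,\qquad\Bigl|f(-h_0)-f(0)-\int f\,\mathrm d\nu\Bigr|\le2\Lambda\Vert f\Vert_2 .
\end{equation}

Let $q=n^{\alpha-1}/4$. Since $q\Vert\nu\Vert\to0$, the number $w=1-q-q\Vert\nu\Vert/2$ is at least $1/2$ for large $n$. The two laws of $z$ are
\[
\pi_0=q\delta_0+q\nu^++w\,\mathrm{Unif}[1,R],\qquad
\pi_1=q\delta_{-h_0}+q\nu^-+w\,\mathrm{Unif}[1,R].
\]

Under both laws, the expected number of pure nodes in community $1$ is at least $n^\alpha/(4K)$, and $\lambda_K(\Th^\T\Th)=(1+o(1))n/K$. So Condition~\ref{c:theta} holds with high probability. Next, $\Delta_1\ge\Delta$ and $I_1=(1+o(1))I$, while $\Delta_k=1-o(1)$ for $k\ge2$. As $r_1>r$, Condition~\ref{c:gap} holds for large $n$.

\subsection{Bounding the divergence}

We apply Lemma~\ref{l:tensor} with $M=\lceil n/\log n\rceil$. Fix the positions of the other nodes. Let $p_j(z)$ be the edge probabilities of an active node at $z$, and let $L_a(z)$ be the probability that its row equals $a$. The $p_j$ are affine, so $L_a$ is a polynomial and extends to $\CC$. For $x\in[0,R]$ and $z\in\CC$,
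\begin{equation}\label{eq:chi}
\sum_a\frac{|L_a(z)|^2}{L_a(x)}=\prod_j\Bigl(1+\frac{|p_j(z)-p_j(x)|^2}{p_j(x)(1-p_j(x))}\Bigr)\le e^{(1+o(1))\Delta^2I|z-x|^2}\le n^{2r_2|z-x|^2}.
\end{equation}

Let $T$ be a real function of the row with $\int\EE_xT^2\,\pi_0(\mathrm dx)=1$, and put $f(z)=\sum_aT(a)L_a(z)$. By the Cauchy--Schwarz inequality and~\eqref{eq:chi},
\[
|f(z)|\le(\EE_xT^2)^{1/2}\,n^{r_2|z-x|^2}.
\]
We have $\EE_0T^2\le1/q$. Moreover, each subinterval of $[1,R]$ of length $1/\log n$ contains a point $x$ with $\EE_xT^2\le2R\log n$. We apply the last display with $x=0$, and with such an $x$ near the point of $[1,R]$ closest to $z$. Since $r_2<r'$, this gives $\Vert f\Vert_2\le C\sqrt{n\log n}$. Now~\eqref{eq:dual} yields
\[
|\EE_{Q_{\pi_1}}T-\EE_{Q_{\pi_0}}T|\le2q\Lambda\Vert f\Vert_2\le Cn^{-1/2-\eps}\sqrt{\log n}.
\]
The supremum of the left side over $T$ is $\chi^2(Q_{\pi_1}\Vert Q_{\pi_0})^{1/2}$. By Lemma~\ref{l:tensor}, the two laws of the graph are at distance $O(n^{-\eps}\log n)$. The separation~\eqref{eq:sep} has order $\sqrt{\rho\log n/n}\,n^{-\gamma-2\eps}$, which proves the theorem.\qed

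\section{Proof of Theorem~\ref{t:sparse}}\label{a:sparse}

Note that $\ell_n\to\infty$ and $\ell_n=o(\log n)$. It suffices to prove the bounds with $\eps$ replaced by a constant multiple of it.

\subsection{Upper bound}

Use Lemma~\ref{l:pilot}(b), and fix $k$. For $i\in H$ and $j\in V_3$, put
\[
a_{ij}=\rho^{-1}\tilde\tv_j^\T(\tilde\Th_{V_3}^\T\tilde\Th_{V_3})^{-1}\tilde\B^{-1}(\mathbf 1-\ev_k)\,\A_{ij}.
\]
The coefficient of $\A_{ij}$ is $O(1/d)$. So Lemma~\ref{l:unbiased} applies with $s=C/d$ and $\sum_j\mu_j^2\le C/n$. The mean $z_i=\sum_j\EE a_{ij}$ is a linear function of $\tv_i$, and $z_i=1-\theta_{ik}+o(1)$ uniformly in $i$. For $i\notin\Pure_k$, we have $1-\theta_{ik}\in[\Delta,b]\cup\{1\}$.

Let $N=\lfloor(1-2\eps)\ell_n\rfloor$, and let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$. Set
\[
f(z)=\mathsf T_N\Bigl(\frac{b+\Delta-2z}{b-\Delta}\Bigr)(1-z)^{\lfloor\eps\ell_n\rfloor},\qquad\omega_i=T_i[f].
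\]
Then $f(z_i)=e^{GN+o(\ell_n)}$ for $i\in\Pure_k$, and $|f(z_i)|\le e^{o(\ell_n)}$ for all other nodes. The second factor of $f$ takes care of the nodes with $\theta_{ik}=0$ when $K=2$.

Put $N'=\deg f\le(1-\eps)\ell_n$. Since $|f(z_i+\zeta)|\le C^{N'}(1+|\zeta|)^{N'}$, Gaussian moment bounds give, for large $n$,
\[
\mathcal N_{z_i}(f)\le C^{N'}(1+N'/d)^{N'/2}\le n^{(1-\eps)/2+o(1)}\le\sqrt n .
\]
Hence $\EE\omega_i^2\le n$ and $\EE\omega_i=f(z_i)+O(d/\sqrt n)$. So the right side of~\eqref{eq:decomp} is $O_\PP(ne^{o(\ell_n)})$. As $|H\cap\Pure_k|$ has order $n$, we also have $\sum_i\omega_i=ne^{GN+o(\ell_n)}$ with high probability. The weighted average thus estimates $\F_k$ with error $e^{-GN+o(\ell_n)}$, and~\eqref{eq:B} gives the claim.

\subsection{Lower bound}

We use the configuration of Section~\ref{a:hyp}. Its graph can be generated by drawing an Erd\H{o}s--R\'enyi graph with edge probability $\rho$, and then keeping each edge with probability $\xv^\T\bar\B_0\xv'$. Given the first graph, the probability of any outcome is a polynomial in the $t_i$. Its degree in $t_i$ is at most the degree of node $i$ in the first graph.

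Let $L=\lceil(1+\eps)\ell_n\rceil$. Some degree exceeds $L$ with probability at most $n(ed/L)^L=n^{-\eps+o(1)}$. Therefore, two laws of $t_i$ with the same first $L$ moments give graphs at total variation distance $o(1)$.

Fix a small $\eta>0$. By the Bernstein--Walsh inequality, a polynomial of degree at most $L$ that is bounded by $1$ on $[\Delta,b-\eta]$ is bounded by $e^{(G+\eps)L}$ on the disc $|z|\le2\eta$. Let
\[
h=\eta\min\{1,\ n^{1-\alpha}e^{-(G+\eps)L}\}.
\]
Cauchy's estimate and the Hahn--Banach theorem give a signed measure $\nu$ on $[\Delta,b-\eta]$ such that
\[
\int f\,\mathrm d\nu=f(-h)-f(0)\quad\text{if }\deg f\le L,\qquad\Vert\nu\Vert\le\frac h\eta e^{(G+\eps)L}\le n^{1-\alpha}.
\]
Put $q=n^{\alpha-1}/4$ and $w=1-q-q\Vert\nu\Vert/2\ge5/8$. The laws
\[
\pi_0=q\delta_0+q\nu^++w\delta_{1/2},\qquad\pi_1=q\delta_{-h}+q\nu^-+w\delta_{1/2}
\]
have the same first $L$ moments.

It remains to check that they give models in $\mathcal M'(\alpha,\Delta)$. For small $\eta$, the membership formulas of Section~\ref{a:hyp} give $\min_k\Delta_k\ge\Delta$. The pure nodes are counted as before. With high probability, at least half of the active nodes sit at $t=1/2$. A unit vector $\vv=(v_1,\vv')$ satisfies $|v_1|\le2|\vv^\T\xv(1/2)|+\Vert\vv'\Vert$, and so
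\[
\Vert\vv'\Vert^2+\tfrac12(\vv^\T\xv(1/2))^2\ge\tfrac1{16}.
\]
For small $\eta$, this gives $\lambda_K(\Th^\T\Th)\ge n/(20K)$ under both laws.

Finally, $h=\eta e^{-(G+\eps)L}$ if $\alpha=1$, and $h=\eta$ for large $n$ if $\alpha<1$. Both lower bounds now follow from~\eqref{eq:sep}.\qed

\section{Tools}

\begin{lemma}[Theorem 1.1 of~\cite{llv}]\label{l:llv}
Consider a graph on $N$ nodes with independent edges of probabilities $p_{ij}$, and let $d_0=N\max_{i,j}p_{ij}$. The following holds with probability at least $1-1/N$. Delete the edges incident to any set of at most $10N/d_0$ nodes, and let $d'$ be the maximal remaining degree. Then the new adjacency matrix satisfies $\Vert\A'-\EE\A\Vert\le C(\sqrt{d_0}+\sqrt{d'})$ for an absolute constant $C$.
\end{lemma}

\begin{lemma}[Robustness of successive projections~\cite{gillis}]\label{l:spa}
Let $\mathbf G\in\mathbb R^{K\times K}$ be invertible. Suppose that all points of a finite set lie within distance $\zeta$ of the convex hull of the rows of $\mathbf G$, and that each row has a point within distance $\zeta$. If $\zeta\le c$, the successive projection algorithm returns the rows of $\mathbf G$, in some order, with error at most $C\zeta$. The constants depend only on $K$, $\Vert\mathbf G\Vert$ and $\Vert\mathbf G^{-1}\Vert$.
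\end{lemma}

\begin{lemma}[Ohsawa--Takegoshi extension from a point, in the form of~\cite{ohsawa}]\label{l:ot}
There is an absolute constant $C$ with the following property. For every subharmonic $\varphi$ on $\CC$ with $\varphi(0)>-\infty$, there is an entire function $F$ such that $F(0)=e^{\varphi(0)}$ and
\[
\int_\CC|F(z)|^2e^{-2\varphi(z)}(1+|z|^2)^{-2}\,\mathrm d^2z\le C .
\]
\end{lemma}

\end{document}
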